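# Optimal consensus tracking of linear MASs with input delay and an unknown leader: unknown disturbance frequencies cost exactly a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus tracking for multi-agent systems (MASs) of identical stabilizable linear agents with a known constant input delay and matched disturbances, over a fixed directed graph rooted at the leader. The leader's input is bounded, and its neighbors know it up to an error $\epsilon$. We determine the infimum of the worst-case ultimate tracking error over all deterministic causal protocols. It equals $\gamma^*\epsilon$ when the disturbances come from a known harmonic exosystem, and $2\gamma^*\epsilon$ when they are almost periodic with unknown frequencies. The constant $\gamma^*$ depends only on the agent matrices and the delay. The lower bounds hold even for centralized protocols, and both values are approached by fully distributed protocols with bounded continuous inputs. For $\epsilon=0$, the setting in which Jiang et al. obtained a residual set, the error tends to zero with no knowledge of the leader's input bound or of the disturbance model. The protocols use noise-free measurements and an observer gain that grows with time. The one without a disturbance model also needs growing memory.

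## 1. Introduction

Consensus tracking is a basic task in the cooperative control of vehicles and other networked systems. Since early work such as [2], much effort has gone into *fully distributed* protocols, whose design uses neither the size of the network nor its Laplacian spectrum. For delay-free linear agents on directed graphs, such protocols were given in [3] for an autonomous leader and in [4] for a leader with bounded input.

Persistent disturbances make the task harder. Harmonic disturbances with known frequencies can be estimated by an extended state observer (ESO) and cancelled. For merely bounded disturbances, adaptive protocols achieve approximate synchronization in the delay-free case [5]. For a single plant, optimal worst-case rejection is related to controlled invariant sets [6,7,8], and Sokolov [9] studies near-optimal adaptive rejection of a bounded disturbance with unknown bias.

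Input delay is usually handled by Artstein's reduction [10], which can be combined with a prediction of the disturbance [11]. For networks with delay and disturbances, [12] gives a fully distributed protocol with a residual error, and [13] gives asymptotic tracking of a leader without control input. The work [14] allows time-varying delays and obtains bounded errors for an autonomous leader.

The closest result is Theorem 3.2 of Jiang, Peng, Rahmani, Hu and Wen [1], which treats delay, disturbances and a driven leader together. It assumes that the disturbance exosystem and a bound on the leader's input are known, and that the leader's neighbors receive that input. Its conclusion is convergence to a residual set, whose radius depends on the graph, the number of followers and the input bound. To our knowledge, the smallest achievable error in this problem has not been determined.

This paper determines it. We allow the signal received by the leader's neighbors to differ from the true input by at most $\epsilon$, so that the setting of [1] is the case $\epsilon=0$. For stabilizable agents, a known constant delay, matched disturbances and noise-free measurements, the infimum of the worst-case ultimate error on every leader-rooted graph is as follows.

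| Disturbances | $\epsilon=0$ | $\epsilon>0$ |
|---|---|---|
| Known harmonic exosystem | $0$ | $\gamma^*\epsilon$ |
| Almost periodic, no model | $0$ | $2\gamma^*\epsilon$ |

Here $\gamma^*=\gamma^*(A,B,\tau)$ is defined in (5). Thus the residual set of [1] can be removed, even when the exosystem and the input bound are unknown. When the leader's input is only partly known, neither the network nor the disturbance amplitudes affect the optimal ultimate error, but unknown frequencies double it. Unlike the gains in [1], our observer gain is unbounded, although it may grow linearly and all inputs and controller states stay bounded (see Remark 2).

We use several established ideas: the reduction [10], invariant sets and gradient feedback [6,7,8], dead-zone adaptation [15], and growing coupling gains with bounded inputs [16]. Our model-free forecast is related to the reproducing filters of [17,18]. Those works control $\ell_2$ and Fourier-domain norms of the filter. The constant two requires instead a coefficient $\ell_1$ norm close to one.

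## 2. Preliminaries and model formulation

### 2.1. Mathematical preliminaries

The leader has index $0$, and the followers form the set $\mathbb F=\{1,\dots,N\}$. The weight $a_{ij}\ge0$ is positive when agent $i$ receives information from agent $j\neq i$, and $a_{ii}=0$. The follower block of the Laplacian is $\mathcal L_1=[l_{ij}]_{i,j\in\mathbb F}$, where $l_{ii}=\sum_{j=0}^Na_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$. If every follower is reachable from the leader, then $-\mathcal L_1$ is Hurwitz (see, e.g., [3]).

The norm $\|\cdot\|$ is Euclidean, and $x_+=\max\{x,0\}$. For a compact set $X$ put $|X|=\max_{x\in X}\|x\|$. A *support point* of $X$ in direction $\eta$ is a maximizer of $\eta^Tx$ over $X$. Constants denoted by $C$ may change from line to line. Constants in $O(\cdot)$ are independent of time, but may depend on the graph, the initial data and the exogenous signals.

Let $\mathcal T_m$ be the set of trigonometric polynomials $\theta(t)=\operatorname{Re}\sum_{j=1}^m b_je^{\mathrm i\omega_jt}$ with arbitrary $b_j\in\mathbb C^p$ and $\omega_j\in\mathbb R$. A function is *almost periodic* if it is a uniform limit on $\mathbb R$ of trigonometric polynomials.

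We use four classical theorems (see [19] for the first two).

* **Helly.** A family of compact convex sets in $\mathbb R^p$ has a common point if every $p+1$ of them do.
* **Blaschke.** The nonempty compact convex subsets of a closed ball form a compact space in the Hausdorff metric.
* **Dirichlet.** For $z_1,\dots,z_M$ on the unit circle and an integer $Q\ge1$, some integer $k\in[1,Q^M]$ satisfies $|1-z_j^k|\le2\pi/Q$ for all $j$.
* **Fejér.** A continuous periodic function with values in the unit ball is a uniform limit of trigonometric polynomials with values in that ball.

Throughout, $c:[0,\infty)\to[1,\infty)$ is a fixed $C^1$ gain such that, for some $a>0$,
$$0\le\dot c\le ac,\qquad\int_0^\infty c^{-2}\,dt<\infty .\tag{1}$$
Examples are $c(t)=1+t$ and $c(t)=e^{at}$. Note that $c(t)\to\infty$ and $c(t+\tau)\le e^{a\tau}c(t)$.

**Lemma 2.1.** *Let $-H$ be Hurwitz, let $M$ be any matrix of the same size, and let $\alpha>0$, $\beta\ge0$. If $\dot e=(M-c^\alpha H)e+O(c^{\alpha-\beta})$, then $e=O(c^{-\beta})$.*

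*Proof.* Take $P>0$ with $PH+H^TP>0$ and put $W=(e^TPe)^{1/2}$. For some $b>0$ we have $\dot W\le(C-bc^\alpha)W+Cc^{\alpha-\beta}$ almost everywhere. By (1), the function $U=c^\beta W$ satisfies $\dot U\le c^\alpha(C-bU/2)$ for large $t$. Hence $U$ is bounded. ∎

For a bounded measurable $g$, let $\Lambda g$ denote the solution of $\dot y=c(g-y)$ with $y(0)=0$.

**Lemma 2.2.**

1. *$\sup\|\Lambda g\|\le\sup\|g\|$ and $\limsup\|\Lambda g\|\le\limsup\|g\|$.*
2. *If $g=O(c^{-\beta})$ with $\beta\ge 0$, then $\Lambda g=O(c^{-\beta})$.*
3. *If $g$ is a trigonometric polynomial, then $\Lambda g-g=O(1/c)$. If $g$ is almost periodic, then $\Lambda g-g\to0$.*

*Proof.* The kernel $c(s)\exp(-\int_s^tc)$ on $[0,t]$ is nonnegative and has mass below one. Its mass on any fixed bounded interval tends to zero. This gives part 1. Lemma 2.1 applied to $\Lambda g$ gives part 2. Applied to $y=\Lambda g-g$, which satisfies $\dot y=-cy-\dot g$, it gives the first claim of part 3. The second claim follows by uniform approximation and part 1. ∎

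### 2.2. Model formulation

The agents are
$$\dot x_i(t)=Ax_i(t)+B\,[u_i(t-\tau)+d_i(t)],\qquad i=0,\dots,N,\tag{2}$$
with $x_i\in\mathbb R^n$ and $u_i,d_i\in\mathbb R^p$, $p\ge1$. The followers' inputs on $[-\tau,0)$ are bounded and measurable. We take $B$ of full column rank and put $B^+=(B^TB)^{-1}B^T$. This loses no generality, since inputs and disturbances can be projected orthogonally onto the range of $B^T$.

The tracking error is $\tilde x_i=x_i-x_0$. Follower $i$ measures only
$$\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j)=\sum_{j=1}^Nl_{ij}\tilde x_j,$$
and it may receive controller variables from its in-neighbors.

**Assumption 2.3.** The delay $\tau>0$ is a known constant, and $(A,B)$ is known and stabilizable.

**Assumption 2.4.** The graph is fixed, and every follower is reachable from the leader by a directed path.

**Assumption 2.5.** The signals $u_0,\bar u_0:[-\tau,\infty)\to\mathbb R^p$ are measurable and bounded, and $\|u_0(t)-\bar u_0(t)\|\le\epsilon$ for all $t$. At time $t\ge0$, the followers with $a_{i0}>0$ receive $\bar u_0(t)$. No bound on $\bar u_0$ is known.

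In [1] one has $\bar u_0=u_0$. The choice $\bar u_0=0$ describes a leader whose input is bounded by $\epsilon$ and is known to nobody.

We consider two classes of disturbances.

* **(K)** $d_i=Fw_i$ and $\dot w_i=Sw_i$, with arbitrary unknown $w_i(0)$. The pair $(S,F)$ is known and observable, and $S$ is diagonalizable with eigenvalues on the imaginary axis. After a change of basis, $S=-S^T$.
* **(U)** Each $d_i$ is almost periodic, and nothing else is known about it.

Class (K) contains the disturbances of [1], and every signal in (K) belongs to (U).

We now define the constant that governs the optimal error. Put
$$D=e^{A\tau}B,\qquad \mathcal N=\{\eta: B^T\eta=0,\ \|\eta\|=1\},\qquad \mathcal R=\Big\{\int_0^\tau e^{A(\tau-s)}Bf(s)\,ds:\ \|f(s)\|\le1\Big\}.\tag{3}$$
The reachable set $\mathcal R$ is compact, convex and symmetric.

**Definition 1.** A nonempty compact convex set $\Omega\subset\mathbb R^n$ is a *holding set* if, for every $\eta\in\mathcal N$, some support point $z$ of $\Omega$ in direction $\eta$ satisfies
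$$\eta^TAz+\|D^T\eta\|\le0.\tag{4}$$
We set
$$\gamma^*=\inf\{\,|\Omega+\mathcal R|:\ \Omega\text{ is a holding set}\,\}.\tag{5}$$

The set $\mathcal R$ accounts for what the leader can do during one delay. The set $\Omega$ is needed because an input entering the plant through $B$ enters the predicted state through $D$, where it need not be matched. By the symmetry of $\mathcal R$, we have $\gamma^*\ge|\mathcal R|>0$. If $B$ is invertible, then $\mathcal N$ is empty and $\gamma^*=|\mathcal R|$.

**Lemma 2.6.** *The constant $\gamma^*$ is finite. For every $\gamma>\gamma^*$ there are a norm $V$ on $\mathbb R^n$, smooth away from $0$, a globally Lipschitz map $\kappa:\mathbb R^n\to\mathbb R^p$ with $\kappa(0)=0$, and $\lambda>0$ such that $|\{V\le1\}+\mathcal R|\le\gamma$ and*
$$\nabla V(z)^T[Az+B\kappa(z)]\le-\big(\lambda+\|D^T\nabla V(z)\|\big)V(z),\qquad z\ne0.\tag{6}$$

*Proof.* Choose $K$ and $X>0$ with $(A+BK)X+X(A+BK)^T<0$. The ellipsoid $\mathcal E=\{z:z^TX^{-1}z\le1\}$ has support point $z_\eta=X\eta/(\eta^TX\eta)^{1/2}$ in direction $\eta$. For some $b>0$ we have $\eta^TAz_\eta\le-b$ on $\mathcal N$. A large multiple of $\mathcal E$ is therefore a holding set, and $\gamma^*<\infty$.

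Take a holding set $\Omega_0$ with $|\Omega_0+\mathcal R|<\gamma$. For small $\sigma>0$, the symmetric convex body
$$\Omega_1=\tfrac12(\Omega_0-\Omega_0)+\sigma\mathcal E$$
satisfies $|\Omega_1+\mathcal R|<\gamma$, because $\mathcal R$ is symmetric. Applying (4) to $\eta$ and $-\eta$ shows that, for each $\eta\in\mathcal N$, the body $\Omega_1$ has a support point $z_*$ with $\eta^TAz_*+\|D^T\eta\|\le-b\sigma$.

Next let $\Omega_2=(I-hA)\Omega_1$ with $h>0$. Any support point of $\Omega_2$ in direction $\eta$ has the form $z'=(I-hA)z$, where $z$ maximizes $\eta^Tz-h\eta^TAz$ over $\Omega_1$. Comparing $z$ with $z_*$ and using $\eta^Tz\le\eta^Tz_*$ gives $\eta^TAz\le\eta^TAz_*$. Hence $\eta^TAz'+\|D^T\eta\|\le-b\sigma+Ch$. For small $h$, the set $\Omega_2$ is thus a symmetric convex body with two properties:

* $|\Omega_2+\mathcal R|<\gamma$;
* (4) holds strictly at *every* support point in every direction $\eta\in\mathcal N$.

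Both properties persist under small Hausdorff perturbations. For the second, a sequence of violating directions and support points would have a subsequence converging to a violation for $\Omega_2$.

Approximate $\Omega_2$ by a polytope $\{z:\max_j|b_j^Tz|\le1\}$, and then by the unit ball of $V(z)=(\sum_j(b_j^Tz)^{2m})^{1/(2m)}$ with $m$ large, so that both properties are kept.

A point $z$ with $V(z)=1$ is a support point of this ball in direction $\nabla V(z)\ne0$. Hence $\nabla V^TAz+\|D^T\nabla V\|<0$ at all points of $\{V=1\}$ where $B^T\nabla V=0$. By compactness there are $k,\lambda>0$ with
$$\nabla V^TAz+\|D^T\nabla V\|-k\|B^T\nabla V\|^2\le-\lambda\quad\text{on }\{V=1\}.$$
Set $\kappa(z)=-kV(z)B^T\nabla V(z)$ and $\kappa(0)=0$. This map is homogeneous of degree one and smooth away from $0$, so it is globally Lipschitz. Homogeneity gives (6). ∎

## 3. Main results

Subsection 3.1 reduces tracking to a forecasting problem at each follower. Subsections 3.2 and 3.3 solve that problem for the classes (K) and (U). Subsection 3.4 proves the matching lower bounds.

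### 3.1. The fully distributed predictive protocol

Fix $\gamma>\gamma^*$ and take $\kappa$ from Lemma 2.6. We split the input as $u_i=\nu_i+\mu_i$, with $\mu_i=0$ and $\nu_i=u_i$ on $[-\tau,0)$.

The part $\nu_i$ spreads the announced input through the network. Each neighbor of the leader computes $q_0$ from $\dot q_0=-q_0+\bar u_0$, $q_0(0)=0$. Every follower runs
$$\dot q_i=-q_i+\nu_i,\qquad \nu_i=-c^2\sum_{j=0}^Na_{ij}(q_i-q_j).\tag{7}$$

The tracking error and the remaining unknown input are estimated by the ESO
$$\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+B\mu_i(t-\tau)+c^2\Big(\xi_i-\sum_{j=1}^Nl_{ij}\hat x_j\Big),\\
\dot v_i&=A\hat x_i+B\mu_i(t-\tau)+c\,(\hat x_i-v_i),\\
\phi_i&=c\,B^+(\hat x_i-v_i).
\end{aligned}\tag{8}$$

Write $\bar d_i=d_i-d_0$. Let $\hat d_i(t)$ be a continuous forecast of $\bar d_i(t+\tau)$, computed from the values of $\phi_i$ up to time $t$. It is specified in Subsections 3.2 and 3.3. The second part of the input is
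$$\mu_i=\kappa(Z_i)-\hat d_i,\qquad Z_i(t)=e^{A\tau}v_i(t)+\int_{(t-\tau)_+}^te^{A(t-s)}B\kappa(Z_i(s))\,ds.\tag{9}$$

The initial values of $q_i,\hat x_i,v_i$, $i\in\mathbb F$, are arbitrary. A follower transmits only $(q_i,\hat x_i)$, and no design parameter depends on $N$ or on $\mathcal L_1$.

Put $\delta(t)=\bar u_0(t-\tau)-u_0(t-\tau)$, so that $\|\delta\|\le\epsilon$.

**Lemma 3.1.** *Let Assumptions 2.3–2.5 hold and let the $d_i$ be bounded. Then $q_i,\nu_i,\phi_i$ are continuous and bounded on $[0,\infty)$ and do not depend on $\mu_1,\dots,\mu_N$. Moreover, $\hat x_i-\tilde x_i$ and $v_i-\tilde x_i$ are $O(1/c)$, and*
$$\phi_i=\Lambda\bar d_i+\Lambda\delta+O(1/c),\tag{10}$$
$$\dot v_i=Av_i+B[\mu_i(t-\tau)+\phi_i]+O(1/c).\tag{11}$$

*Proof.* The stacked errors $\tilde q_i=q_i-q_0$ satisfy
$$\dot{\tilde q}=-(I+c^2\mathcal L_1\otimes I)\tilde q-\mathbf 1\otimes\bar u_0 .$$
Lemma 2.1 gives $\tilde q=O(c^{-2})$, so $q_i$ and $\nu_i$ are bounded. Consequently
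$$\dot{\tilde x}_i=A\tilde x_i+B\mu_i(t-\tau)+Bf_i,$$
where $f_i=\bar d_i+\nu_i(t-\tau)-u_0(t-\tau)$ is bounded. Since $\nu_i-\bar u_0=\dot{\tilde q}_i+\tilde q_i$, we have
$$f_i=\bar d_i+\delta+(\dot{\tilde q}_i+\tilde q_i)(t-\tau),\qquad t\ge\tau.\tag{12}$$

Let $e_i=\hat x_i-\tilde x_i$ and $s_i=\tilde x_i-v_i$. Then
$$\dot e=(I\otimes A-c^2\mathcal L_1\otimes I)e-(I\otimes B)f,\qquad \dot s_i=-cs_i+Bf_i-(A+cI)e_i .$$
These linear equations do not contain $\mu$. Lemma 2.1 gives $e=O(c^{-2})$ and then $s_i=O(1/c)$.

For $t\ge\tau$ put $y_i=cs_i-B\Lambda(\bar d_i+\delta)-cB\tilde q_i(t-\tau)$. By (12),
$$\dot y_i=-cy_i+\dot c\,s_i-c(A+cI)e_i+(c-\dot c-c^2)B\tilde q_i(t-\tau)=-cy_i+O(1).$$
Hence $y_i=O(1/c)$, and
$$c(\hat x_i-v_i)=cs_i+ce_i=B\Lambda(\bar d_i+\delta)+O(1/c).$$
Multiplying by $B^+$ gives (10). Substituting into (8) gives (11). ∎

By Lemma 3.1, $\hat d_i$ is a continuous signal that does not depend on the feedback. The remaining equations for $(v_i,Z_i)$ form a delay system with a globally Lipschitz right-hand side. The closed loop therefore has a unique solution on $[0,\infty)$, and $u_i$ is continuous there.

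The next lemma bounds the tracking error in terms of the forecast residual
$$r_i(t)=\phi_i(t)-\hat d_i(t-\tau),\qquad t\ge\tau .$$

**Lemma 3.2.** *In the setting of Lemma 3.1, suppose that $\hat d_i$ is bounded and $\|r_i(t)\|\le\rho+\beta(t)$, where $\rho\ge0$ is constant, $\beta\ge0$ is bounded and $\int_t^{t+1}\beta\to0$. Then $Z_i,v_i,\hat x_i,\tilde x_i,u_i$ are bounded and*
$$\limsup_{t\to\infty}\|\tilde x_i(t)\|\le\gamma\rho .$$
*If $\rho=0$ and both $\beta$ and $1/c$ decay exponentially, then so does $\tilde x_i$.*

*Proof.* For $t\ge\tau$, equations (9) and (11) give
$$\dot Z_i=AZ_i+B\kappa(Z_i)+Dr_i+O(1/c),$$
$$\tilde x_i(t+\tau)=Z_i(t)+\int_t^{t+\tau}e^{A(t+\tau-s)}Br_i(s)\,ds+O(1/c).\tag{13}$$
The gradient of $V$ is bounded. Wherever $V(Z_i)>\rho$, inequality (6) yields
$$\tfrac{d}{dt}V(Z_i)\le-\lambda V-\|D^T\nabla V\|(V-\rho)+C(\beta+1/c).$$
Thus $U=(V(Z_i)-\rho)_+$ satisfies $\dot U\le-\lambda U+C(\beta+1/c)$ almost everywhere, and $U\to0$.

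The point $Z_i(t)$ lies within $CU(t)$ of $\rho\{V\le1\}$. The integral in (13) lies within $C\int_t^{t+\tau}\beta$ of $\rho\mathcal R$. Therefore
$$\|\tilde x_i(t+\tau)\|\le\gamma\rho+C\Big(U(t)+\int_t^{t+\tau}\beta+\frac1{c(t)}\Big).$$
This proves both convergence claims. Boundedness of the other signals follows from Lemma 3.1 and (9). ∎

### 3.2. Consensus tracking with a known exosystem

Define the dead zone $\operatorname{dz}(y)=(1-\epsilon/\|y\|)_+\,y$, with $\operatorname{dz}(0)=0$. This map is globally Lipschitz. For class (K) we use the forecast
$$\dot{\hat w}_i=S\hat w_i+F^T\operatorname{dz}(\phi_i-F\hat w_i),\qquad\hat d_i=Fe^{S\tau}\hat w_i .\tag{14}$$

**Theorem 3.3.** *Let Assumptions 2.3–2.5 hold with $\epsilon$ known, let the disturbances be of class (K), and let $\gamma>\gamma^*$. Under the fully distributed protocol (7)–(9), (14), for all initial data, the inputs $u_i$ are continuous and bounded on $[0,\infty)$, the controller states are bounded, and*
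$$\limsup_{t\to\infty}\|\tilde x_i(t)\|\le\gamma\epsilon,\qquad i\in\mathbb F .$$
*If $\epsilon=0$ and $c(t)=e^{at}$, then $\tilde x_i\to0$ exponentially.*

*Proof.* Let $\tilde w=w_i-w_0-\hat w_i$, $y=\phi_i-F\hat w_i$ and $g=\operatorname{dz}(y)$. By (10) and Lemma 2.2,
$$y=F\tilde w+\Lambda\delta+\varrho,\qquad\|\Lambda\delta\|\le\epsilon,\qquad\varrho=O(1/c).$$
We have $\dot{\tilde w}=S\tilde w-F^Tg$ and $g^Ty=\|g\|^2+\epsilon\|g\|$. Since $S$ is skew-symmetric,
$$\tfrac{d}{dt}\|\tilde w\|^2=-2g^T(y-\Lambda\delta-\varrho)\le-2\|g\|^2+2\|g\|\|\varrho\|\le-\|g\|^2+\|\varrho\|^2 .$$
By (1), $\varrho\in L^2$. Hence $\tilde w$, $\hat w_i$ and $g$ are bounded, and $g\in L^2$.

Equation (14) gives
$$r_i(t)=y(t)+F\int_{t-\tau}^te^{S(t-s)}F^Tg(s)\,ds .$$
Since $\|y\|\le\epsilon+\|g\|$, Lemma 3.2 applies with $\rho=\epsilon$ and $\beta(t)=\|g(t)\|+\|F\|^2\int_{t-\tau}^t\|g\|$.

If $\epsilon=0$, then $\dot{\tilde w}=(S-F^TF)\tilde w-F^T\varrho$. The matrix $S-F^TF$ is Hurwitz, because $S$ is skew-symmetric and $(S,F)$ is observable. For $c=e^{at}$, the signals $\varrho,\tilde w,g$ and $\beta$ therefore decay exponentially. ∎

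**Remark 1.** The hypotheses of [1, Theorem 3.2] correspond to $\epsilon=0$. Theorem 3.3 then replaces the residual set by the origin and keeps exponential convergence. It needs no bound on $u_0$, and it relaxes controllability to stabilizability. In addition, the nonlinear term in [1] is evaluated at a transformed state that contains $x_i-x_0$ and $u_0$. Protocol (7)–(9) uses only the local signals listed in Subsection 2.2.

**Remark 2.** Exact tracking is incompatible with uniformly continuous inputs. Suppose that there are no disturbances and that $\tilde x_i\to0$. Then $\int_t^{t+h}(u_i-u_0)\to0$ for every fixed $h>0$. If $u_0$ is a square wave, comparing averages on the two sides of its jumps shows that $u_i$ is not uniformly continuous. Hence an input that is a fixed Lipschitz function of signals with bounded derivatives, as in [1], cannot be exact for all bounded $u_0$. The growing gain removes this obstruction while keeping $u_i$ continuous and bounded.

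### 3.3. Consensus tracking without a disturbance model

For class (U) we do not try to identify the frequencies. We choose one forecast that is good for all trigonometric polynomials of a given order at once, and we let the order increase.

For $m\ge1$ put
$$M=2(p+1)m,\qquad Q=11\,m\,2^M,\qquad K_m=(Q+1)^{2M}.$$
Given data $y=(y_1,\dots,y_{K_m})$ with $y_k\in\mathbb R^p$, let $\mathcal Y_m(y)$ be the set of $\zeta\in\mathbb R^p$ such that
$$\|\zeta-\theta(0)\|\le\Big(1+\frac1m\Big)\max_{1\le k\le K_m}\|y_k-\theta(-k\tau)\|\qquad\text{for all }\theta\in\mathcal T_m .\tag{15}$$

**Lemma 3.4.** *The set $\mathcal Y_m(y)$ is nonempty, compact and convex. Its point of least norm, $\Phi_m(y)$, is a Borel function of $y$, and $\|\Phi_m(y)\|\le2\max_k\|y_k\|$.*

*Proof.* Each $\theta$ defines a closed ball in (15). By Helly's theorem it suffices to intersect the balls of $p+1$ polynomials. Their samples $\theta(-k\tau)$, $k\ge0$, are linear combinations of $z_1^k,\dots,z_M^k$, where the $z_j$ lie on the unit circle and the list is closed under conjugation. We shall find real numbers $\alpha_1,\dots,\alpha_{K_m}$ with
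$$\sum_k\alpha_kz_j^k=1\quad(1\le j\le M),\qquad\sum_k|\alpha_k|\le1+\frac1m.\tag{16}$$
For each of the $p+1$ polynomials, the point $\zeta=\sum_k\alpha_ky_k$ then satisfies $\zeta-\theta(0)=\sum_k\alpha_k(y_k-\theta(-k\tau))$. So it lies in all $p+1$ balls.

For a polynomial in $z$, let $\|\cdot\|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative. By Dirichlet's theorem, choose $k_0\in[1,Q^M]$ with $|1-z_j^{k_0}|\le2\pi/Q$ for all $j$. Put $P_0=1-z^{k_0}$ and, for $j=1,\dots,M$,
$$L_j=Q\deg P_{j-1},\qquad G_j(z)=\frac1{L_j}\sum_{k=1}^{L_j}(z/z_j)^k,\qquad P_j=P_{j-1}(1-G_j).$$
We have $\|G_j\|_1=1$, $G_j(z_j)=1$ and $G_j(0)=0$. It follows that $\|P_{j-1}\|_1\le2^j$ and $|P_{j-1}(z_j)|\le2^j\pi/Q$.

For $k\le\deg P_{j-1}$, cancellation of the overlapping terms gives $\|(z^k-z_j^k)G_j\|_1\le2k/L_j\le2/Q$. Writing $P_{j-1}=P_{j-1}(z_j)+[P_{j-1}-P_{j-1}(z_j)]$, we obtain
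$$\|P_j-P_{j-1}\|_1=\|P_{j-1}G_j\|_1\le|P_{j-1}(z_j)|+\frac2Q\|P_{j-1}\|_1\le\frac{2^j(\pi+2)}Q .$$
Summing over $j$ gives $\|P_M-P_0\|_1\le2^{M+1}(\pi+2)/Q\le1/m$.

The polynomial $1-P_M$ has no constant term, and its degree is $k_0(Q+1)^M\le K_m$. It equals $1$ at every $z_j$, and $\|1-P_M\|_1\le1+1/m$. Since the $z_j$ are closed under conjugation, the real parts of its coefficients satisfy (16).

Taking $\theta=0$ in (15) gives $\|\zeta\|\le2\max_k\|y_k\|$ on $\mathcal Y_m(y)$. The map $y\mapsto\mathcal Y_m(y)$ is thus locally bounded, and its graph is closed. Hence $y\mapsto\operatorname{dist}(b,\mathcal Y_m(y))$ is lower semicontinuous for each $b\in\mathbb R^p$. Finally,
$$\Phi_m(y)=-\tfrac12\nabla_b\operatorname{dist}^2(b,\mathcal Y_m(y))\big|_{b=0}$$
is a pointwise limit of Borel difference quotients. ∎

Let $m(t)$ be the largest $m$ with $K_m\tau\le t/2$. The forecast is
$$\zeta_i(t)=\Phi_{m(t)}\Big(\big(\phi_i(t+\tau-k\tau)\big)_{k=1}^{K_{m(t)}}\Big),\qquad\hat d_i=\Lambda\zeta_i,\tag{17}$$
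with $\zeta_i(t)=0$ as long as no such $m$ exists. All sampling times lie in $[t/2,t]$, and $m(t)\to\infty$.

**Theorem 3.5.** *Let Assumptions 2.3–2.5 hold, let the disturbances be almost periodic, and let $\gamma>\gamma^*$. The fully distributed protocol (7)–(9), (17) uses neither $\epsilon$ nor any disturbance parameter. For all initial data, its inputs $u_i$ are continuous and bounded on $[0,\infty)$, its controller states and stored values are bounded, and*
$$\limsup_{t\to\infty}\|\tilde x_i(t)\|\le2\gamma\limsup_{t\to\infty}\|u_0(t)-\bar u_0(t)\|\le2\gamma\epsilon,\qquad i\in\mathbb F.$$
*If $\epsilon=0$, the $d_i$ are trigonometric polynomials and $c(t)=e^{at}$, then $\tilde x_i\to0$ exponentially.*

*Proof.* By Lemmas 3.1 and 3.4, $\zeta_i$ is bounded and measurable. So $\hat d_i$ is bounded and continuous. Put $\epsilon_\infty=\limsup\|\delta\|$. By (10) and Lemma 2.2,
$$\limsup_{t\to\infty}\|\phi_i(t)-\bar d_i(t)\|\le\epsilon_\infty.\tag{18}$$

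Let $\theta$ be a trigonometric polynomial. For all large $t$, its shift $\theta(t+\tau+\cdot)$ belongs to $\mathcal T_{m(t)}$. Then (15) gives
$$\|\zeta_i(t)-\theta(t+\tau)\|\le\Big(1+\frac1{m(t)}\Big)\sup_{s\in[t/2,t]}\|\phi_i(s)-\theta(s)\|.\tag{19}$$
It follows that
$$\limsup_{t\to\infty}\|\zeta_i(t)-\bar d_i(t+\tau)\|\le\epsilon_\infty+2\sup\|\theta-\bar d_i\|.$$
The last term can be made arbitrarily small. By Lemma 2.2, $\limsup\|\hat d_i(t)-\bar d_i(t+\tau)\|\le\epsilon_\infty$ as well. Together with (18), this gives $\limsup\|r_i\|\le2\epsilon_\infty$. Apply Lemma 3.2 with $\rho=2\epsilon_\infty$ and $\beta=(\|r_i\|-\rho)_+$.

Under the hypotheses of the last claim, $\phi_i-\bar d_i=O(e^{-at})$. Taking $\theta=\bar d_i$ in (19) gives $\zeta_i(t)-\bar d_i(t+\tau)=O(e^{-at/2})$. By Lemma 2.2, $r_i=O(e^{-at/2})$, and Lemma 3.2 completes the proof. ∎

**Remark 3.** Theorem 3.5 identifies the accuracy that can be achieved without a model. The windows $K_m$ are very long, and evaluating $\Phi_m$ is a semi-infinite program. We make no claim of computational efficiency for (17).

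### 3.4. Optimality of the two bounds

A *causal protocol* is any deterministic rule that determines the followers' inputs on $[0,t]$ from the histories of $x_0,\dots,x_N$ and $\bar u_0$ up to time $t$. We require that, for admissible data, the closed loop has a unique solution with integrable inputs on every interval $[0,t]$. The rule may be centralized, nonlinear and time-varying, and it may know the graph and $\epsilon$. The signal $u_0$, including its part on $[-\tau,0]$, is not given to it.

**Theorem 3.6.** *Let Assumption 2.3 hold, and let $0<\gamma<\gamma^*$, $\epsilon>0$ and $\bar u_0=0$. There is a trigonometric polynomial $\theta$ with $\|\theta\|\le1$, depending only on $(A,B,\tau,\gamma)$, such that the following holds for every causal protocol, every follower $i$ and all initial states and follower input histories.*

1. *With $d_0=\dots=d_N=0$, some continuous $u_0$ with $\|u_0\|\le\epsilon$ gives $\limsup_{t\to\infty}\|\tilde x_i(t)\|\ge\gamma\epsilon$.*
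2. *For every $\Delta>0$ there are $\omega\in[1,1+\Delta]$ and a continuous $u_0$ with $\|u_0\|\le\epsilon$ such that, with $d_0(t)=-\epsilon\theta(\omega t)$ and $d_1=\dots=d_N=0$,*
$$\limsup_{t\to\infty}\|\tilde x_i(t)\|\ge2\gamma\epsilon .$$

The proof rests on the fact that finitely many test signals suffice against all controllers.

**Lemma 3.7.** *Let $0<\gamma<\gamma^*$. There are $T>\tau$ and a finite set $\mathcal P$ of continuous functions from $[0,T]$ to the unit ball of $\mathbb R^p$, vanishing at both ends, with the following property. Suppose that, for each $\psi\in\mathcal P$,*
$$\dot y^\psi(t)=Ay^\psi(t)+B[u^\psi(t-\tau)+\psi(t)],\qquad t\in[0,T],$$
*with $u^\psi$ integrable. Suppose that $y^\psi(0)$ and $u^\psi|_{[-\tau,0]}$ do not depend on $\psi$, and that $u^\psi|_{[0,t]}$ depends only on $\psi|_{[0,t]}$ for each $t\le T-\tau$. Then $\max_{\psi,t}\|y^\psi(t)\|>\gamma$.*

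*Proof.* In this proof, $C$ depends only on $(A,B,\tau,\gamma)$. For a large integer $J$ put $H=\tau/J$ and $h=\tau/J^2<1$. Fix a finite $h$-net of the unit ball, contained in that ball. Fix also a continuous $\chi:[0,h]\to[0,1]$ that vanishes at both ends and has $\int\chi\ge h(1-h)$. A *block* is a function $\chi(\cdot)b$ with $b$ in the net.

Let $R=\gamma+|\mathcal R|$. By Blaschke's theorem there is an integer $L\ge1$ such that, among any $L+1$ nonempty compact convex subsets of the ball of radius $R$, two are within Hausdorff distance $h$. Put $T=LH+\tau$, and let $\mathcal P$ consist of all concatenations of $T/h$ blocks.

Suppose that the property fails for every large $J$. We construct a holding set that contradicts (5). For a given $J$, take a family as in the statement with $\|y^\psi\|\le\gamma$ throughout. For $0\le t\le LH$ define
$$Z^\psi(t)=e^{A\tau}y^\psi(t)+\int_{t-\tau}^te^{A(t-s)}Bu^\psi(s)\,ds,\qquad g^\psi(t)=\int_t^{t+\tau}e^{A(t+\tau-s)}B\psi(s)\,ds .$$
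The value $Z^\psi(t)$ depends only on $\psi|_{[0,t]}$, and
$$\dot Z^\psi=AZ^\psi+Bu^\psi+D\psi,\qquad y^\psi(t+\tau)=Z^\psi(t)+g^\psi(t).\tag{20}$$
The function $g^\psi$ is $C$-Lipschitz and takes values in $\mathcal R$. In particular $\|Z^\psi\|\le R$. Define the compact convex sets
$$\Omega_k=\operatorname{conv}\{Z^\psi(t):\psi\in\mathcal P,\ 0\le t\le kH\},\qquad k=0,\dots,L.$$
They are nested. By the choice of $L$, some consecutive pair $\Omega_k,\Omega_{k+1}$ is within distance $h$. Put $\Omega^J=\Omega_{k+1}$.

*Step 1: the size of $\Omega^J$.* Fix $\psi\in\mathcal P$, a time $t\le LH$, and a point $r\in\mathcal R$ generated by a function $f$ as in (3). Let $t'$ be the first multiple of $h$ with $t'\ge t$. Keep $\psi$ up to $t'$. Choose the next $J^2$ blocks with coefficients within $h$ of the means of $f$ on its successive subintervals of length $h$.

Each block contributes an error of at most $Ch^2$, so the new signal $\psi'$ satisfies $\|g^{\psi'}(t')-r\|\le Ch$. Hence $\|g^{\psi'}(t)-r\|\le Ch$. Since $Z^{\psi'}(t)=Z^\psi(t)$, equation (20) gives $\|Z^\psi(t)+r\|\le\gamma+Ch$. By convexity,
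$$|\Omega^J+\mathcal R|\le\gamma+Ch.\tag{21}$$

*Step 2: an approximate form of (4).* Fix $\eta\in\mathcal N$ and let $\sigma_J=\max_{z\in\Omega^J}\eta^Tz$. Since $\eta^TB=0$, every function $\eta^TZ^\psi$ is $C$-Lipschitz by (20). So there are $\psi\in\mathcal P$ and a multiple $t'\le kH$ of $h$ with $\eta^TZ^\psi(t')\ge\sigma_J-Ch$.

Replace the $J$ blocks of $\psi$ that follow $t'$ by $\chi b$, where $b$ is a point of the net with $\eta^TDb\ge(1-h)\|D^T\eta\|$. This does not change $Z^\psi(t')$. Let $\bar z\in\Omega^J$ be the mean of the new trajectory $Z^\psi$ over $[t',t'+H]$. Then
$$Ch\ge\eta^T\big[Z^\psi(t'+H)-Z^\psi(t')\big]\ge H\big[\eta^TA\bar z+(1-h)^2\|D^T\eta\|\big].$$
Since $h/H=1/J$ and $\eta^TZ^\psi$ is $C$-Lipschitz, we obtain
$$\eta^TA\bar z+\|D^T\eta\|\le C/J,\qquad\eta^T\bar z\ge\sigma_J-C/J.\tag{22}$$

*Step 3: the limit.* Along a subsequence, $\Omega^J$ converges to a nonempty compact convex set $\Omega$. For each fixed $\eta\in\mathcal N$, (22) shows that any limit point of the corresponding $\bar z$ is a support point of $\Omega$ satisfying (4). So $\Omega$ is a holding set. By (21), $|\Omega+\mathcal R|\le\gamma<\gamma^*$, which contradicts (5). ∎

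*Proof of Theorem 3.6.* Put $f(t)=-u_0(t-\tau)-d_0(t)$. The followers have no disturbances, so
$$\dot x_0=Ax_0-Bf,\qquad\dot{\tilde x}_i=A\tilde x_i+B[u_i(t-\tau)+f].$$
The closed loop up to time $t$ depends on $(u_0,d_0)$ only through $f|_{[0,t]}$.

Let $(T,\mathcal P)$ be given by Lemma 3.7 for a level $\gamma'\in(0,\gamma^*)$, and let $\rho>0$. Applying the lemma to $\tilde x_i(t_k+\cdot)/\rho$ gives the following statement.

> $(*)$ Once $f$ is fixed up to a time $t_k$, there is $\psi_k\in\mathcal P$ such that the choice $f(t_k+s)=\rho\psi_k(s)$, $s\in[0,T]$, forces $\|\tilde x_i\|>\rho\gamma'$ at some time in $[t_k,t_k+T]$.

For part 1, take $\gamma'=\gamma$, $\rho=\epsilon$ and $t_k=kT$ for $k\ge0$, and set $u_0(t-\tau)=-f(t)$.

For part 2, choose $\gamma'$ with $\gamma<\gamma'<\min\{\gamma^*,2\gamma\}$. Put
$$\sigma=1-\gamma/\gamma'\in(0,\tfrac12),\qquad\rho=2(1-\sigma)\epsilon,$$
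so that $\rho>\epsilon$ and $\rho\gamma'=2\gamma\epsilon$. Concatenate all members of $\mathcal P$ and extend periodically. This gives a continuous function $\Theta$ with $\|\Theta\|\le1$ and some period $T_\Theta$. By Fejér's theorem, choose a trigonometric polynomial $\theta$ with $\|\theta\|\le1$ and $\|\theta-\Theta\|\le\sigma$. Decreasing $\Delta$ if necessary, assume that
$$|s-s'|\le\Delta(1+T)\quad\Longrightarrow\quad\|\Theta(s)-\Theta(s')\|\le\sigma .$$

We construct $f$ together with nested closed intervals $I_k$ of positive length. Start from $I_0=[1,1+\Delta]$ and $t_0=0$. At stage $k\ge1$, proceed as follows.

* Choose $t_k>t_{k-1}+T$ so large that the interval $t_kI_{k-1}$ is longer than $T_\Theta$.
* Set $f=0$ on the part of $[0,t_k]$ where it is not yet defined, and define $f$ on $[t_k,t_k+T]$ by $(*)$.
* Choose $\omega_k\in I_{k-1}$ with $\Theta(\omega_kt_k+s)=\psi_k(s)$ for all $s\in[0,T]$. This is possible for every member of $\mathcal P$, because $t_kI_{k-1}$ covers a full period.
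* Put $I_k=\{\omega\in I_{k-1}:|\omega-\omega_k|\le\Delta/t_k\}$.

Take $\omega\in\bigcap_kI_k$, and define
$$d_0(t)=-\epsilon\theta(\omega t),\qquad u_0(t-\tau)=\epsilon\theta(\omega t)-f(t),\qquad t\ge0 .$$
These signals are continuous and produce the constructed $f$. It remains to check that $\|u_0\|\le\epsilon$.

Outside the windows $[t_k,t_k+T]$, $k\ge1$, we have $f=0$, and the bound is immediate. For $s\in[0,T]$,
$$|\omega(t_k+s)-(\omega_kt_k+s)|\le\Delta(1+T).$$
Hence $\|\theta(\omega(t_k+s))-\psi_k(s)\|\le2\sigma$, and
$$\|u_0(t_k+s-\tau)\|\le2\sigma\epsilon+(\rho-\epsilon)=\epsilon .$$
The same computation shows that every candidate considered in $(*)$, continued by zero, comes from admissible data. By $(*)$, the error exceeds $2\gamma\epsilon$ in every window. ∎

Define the *worst-case ultimate error* of a protocol as the supremum of $\max_{i\in\mathbb F}\limsup_{t\to\infty}\|\tilde x_i(t)\|$. The supremum is over all initial data, all pairs $(u_0,\bar u_0)$ allowed by Assumption 2.5, and all disturbances of the given class. Letting $\gamma\to\gamma^*$ in Theorems 3.3, 3.5 and 3.6 gives the main conclusion.

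**Theorem 3.8.** *Let Assumptions 2.3–2.5 hold with a given $\epsilon\ge0$. The infimum of the worst-case ultimate error over all causal protocols is*
$$\gamma^*\epsilon\quad\text{for class (K)},\qquad\qquad2\gamma^*\epsilon\quad\text{for class (U)}.$$
*Both infima are unchanged if only fully distributed protocols with bounded continuous inputs are allowed. For $\epsilon=0$, both are attained.*

**Remark 4.** The disturbance in part 2 of Theorem 3.6 is generated by an exosystem $(\omega S_0,F)$ of the type assumed in [1], where $S_0$ and $F$ depend only on $(A,B,\tau,\gamma)$. The protocol may know $S_0$, $F$ and the initial state of this exosystem. An arbitrarily small uncertainty in the single scalar $\omega$ already produces the lower bound $2\gamma\epsilon$.

**Remark 5.** For $\epsilon>0$, the bound in Theorem 3.3 cannot in general be reached within a uniform time. Take $A=S=0$, $B=F=1$ and $\bar u_0=0$, so that $\gamma^*=\tau$. Consider the two signals $f$ that vanish up to a time $t_0$ and then equal $2\epsilon$ and $-2\epsilon$, respectively. Both are admissible, with constant $|d_0|=\epsilon$. However large $t_0$ is, one of them gives an error of at least $2\tau\epsilon$ at time $t_0+\tau$.

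## 4. Examples

Both examples are evaluated analytically.

**Example 1.** The agents simulated in [1] have
$$A=\begin{bmatrix}-4&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1&2\\2&1\end{bmatrix},\qquad\tau=0.09 .$$
With the information available in [1], Theorems 3.3 and 3.5 both give zero ultimate error.

Now suppose that nobody receives the leader's input. Since $B$ is invertible, $\gamma^*=|\mathcal R|$. In Lemma 2.6 one may take $V$ to be a multiple of the Euclidean norm, which makes $\kappa$ linear.

The matrix $A$ is symmetric with largest eigenvalue $\sqrt5-2$, and $\|B\|=3$. The unit vector $b=(1,1)^T/\sqrt2$ satisfies $Bb=3b$ and $b^TAb=-1$, so Jensen's inequality gives $b^Te^{As}Bb\ge3e^{-s}$. Hence
$$0.258<3(1-e^{-\tau})\le\gamma^*\le3\int_0^\tau e^{(\sqrt5-2)s}\,ds<0.273 .$$
On every leader-rooted graph, the optimal error lies between $0.258\epsilon$ and $0.273\epsilon$ for class (K). It is exactly twice as large for class (U).

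**Example 2.** Consider double integrators,
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad 0<\tau\le2.$$
Here $\mathcal N=\{\pm(1,0)^T\}$ and $\|D^T\eta\|=\tau$ on $\mathcal N$. By (4), every holding set contains a point whose second coordinate is at most $-\tau$. The set $\mathcal R$ contains a point with second coordinate $-\tau$. Thus $\gamma^*\ge2\tau$.

Conversely, let $z=(\tau^2/2,-\tau)^T$. The segment $[-z,z]$ is a holding set. The points of $z+\mathcal R$ have the form
$$\Big(\int_0^\tau s(1+f(s))\,ds,\ \int_0^\tau(f(s)-1)\,ds\Big),\qquad|f|\le1 .$$
Put $q=\frac12\int_0^\tau(1-f)\in[0,\tau]$. The second coordinate equals $-2q$, and the first lies in $[0,\tau^2-q^2]$. By convexity in $q^2$,
$$(\tau^2-q^2)^2+4q^2\le\max\{\tau^4,4\tau^2\}=4\tau^2 .$$
Symmetry and convexity give $|[-z,z]+\mathcal R|\le2\tau$, so $\gamma^*=2\tau$.

The optimal errors are therefore $2\tau\epsilon$ for class (K) and $4\tau\epsilon$ for class (U). In this example $|\mathcal R|=\tau\sqrt{1+\tau^2/4}<\gamma^*$, so the leader's reachable set alone does not determine the optimum.

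## 5. Conclusion

For stabilizable linear agents with a known constant input delay and matched disturbances, we have found the optimal worst-case ultimate tracking error on every fixed leader-rooted graph. It is zero when the leader's neighbors know its input. When they know it up to $\epsilon$, it is $\gamma^*\epsilon$ for a known harmonic exosystem and $2\gamma^*\epsilon$ for unknown almost periodic disturbances. Fully distributed protocols approach both values. The designs rely on noise-free measurements and a growing observer gain. The optimal error under measurement noise or bounded gains, and an efficient version of the model-free forecast, are left open.
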